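# Byzantine-Robust Decentralized Stochastic Optimization with Randomly Placed Costs: Near-Optimal Error on Every Bounded-Degree Network and a Sharp Planar Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Byzantine-robust decentralized stochastic optimization over static and time-varying networks that need not be well connected. An adversary sees all local costs and then corrupts a fraction $\delta$ of the $n$ agents. The costs are smooth, strongly convex and randomly placed. For example, they may be i.i.d., or arbitrary but assigned to the agents in random order, with bounded gradients at the optimum.

For every bounded-degree network, we determine the minimax mean distance to the optimum up to a factor $O(\log^2(e/\delta))$, which depends on neither $n$ nor the model dimension. The answer is a combinatorial fragmentation profile. The stochastic subgradient method with a suitably weighted Euclidean total variation (TV) penalty attains the upper bound in the limit. It also does so over time-varying links with comparable positive limiting frequencies. In particular, it comes within the same factor of a trusted server on grids of dimension two or more.

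The factor cannot be replaced by a constant. For scalar models, i.i.d. costs, small $\delta$ and $n\ge\delta^{-2}$, a server achieves error $O(\delta)$, while every protocol on every planar network has worst-case error $\Omega(\delta\sqrt{\log\log(1/\delta)})$. In this scalar setting, the minimax error of a typical agent on large grids has order exactly $\sqrt\delta$, $\delta\sqrt{\log\log(1/\delta)}$ and $\delta$ in dimensions one, two and at least three. The protocol attaining these exact orders is not computationally efficient.

**Keywords:** Decentralized stochastic optimization, Byzantine attacks, total variation, minimax error, planar networks, time-varying networks

## 1. Introduction

Decentralized stochastic optimization lets agents learn a common model by exchanging messages with their neighbors. Its standard applications include sensor fields and robot teams, whose links are limited by physical distance. Such networks have small degrees, and their spectral gaps tend to zero as they grow.

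A large network also contains unreliable agents. We adopt the Byzantine model [2], in which these agents collude and send arbitrary messages. With a trusted server, a fraction $\delta$ of Byzantine agents causes an error of order $\delta$ when the heterogeneity of the costs is bounded. Our purpose is to find how close a given network can come to this benchmark without a server.

Existing guarantees do not cover a constant fraction of adversarially placed agents on a poorly connected network. Screening methods [3, 4] limit the number of Byzantine neighbors of every agent. Robust gossip methods [5, 6, 7] require the Byzantine weight at every agent to be small compared with a spectral quantity. Gaucher, Dieuleveut and Hendrikx [7] tolerate a quarter of the algebraic connectivity and prove that this is optimal within a factor of two on worst-case graphs. On a large grid with equal weights, that condition excludes even one Byzantine agent. Almost-everywhere agreement [8, 9, 10] allows many faults, but uses expanders or specially designed networks.

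Another approach penalizes the TV of the local models [11, 12]. Peng, Li and Ling [1] developed it for decentralized stochastic optimization over static and time-varying networks; see [13] for a recent extension. Their error bound grows with the penalty parameter. Their threshold for that parameter makes the penalty exact, and it is of order $n$ on a square grid. Below the threshold, they assume a bound on the bias.

Under worst-case placement of the costs, a network like the grid really is fragile. Its two halves may hold different costs, and $O(\sqrt n)$ Byzantine agents can separate them. However, this example aligns the costs with a small cut. When the costs are placed at random, their gradients on a set $S$ sum to about $\sqrt{|S|}$ instead of $|S|$.

Comparing this fluctuation with the boundary of $S$ is the argument of Imry and Ma [14] for random-field systems. It also underlies work on optimal matching [15], the random-field Ising model [16] and TV denoising [17]. Those works have no adversarial relays.

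This paper determines what random placement makes possible. We use the Euclidean version of the method of [1], which was tested there but not analyzed (Section 2). We prove that it is minimax optimal up to $O(\log^2(e/\delta))$ on each bounded-degree network, for smooth strongly convex costs and mean distance to the optimum (Section 3). We need no local honest majority, no expansion and no connectivity of the regular agents. We then prove an iterated-logarithm lower bound for all planar networks, and find the exact order of the typical error on grids for scalar i.i.d. costs (Section 4).

## 2. Problem Statement and Algorithm Development

Throughout, $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants unless stated otherwise.

### 2.1. Static Network Case

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected network with $n$ agents and degrees at most $\Delta\ge1$. Let $A$ be its node-edge incidence matrix under a fixed orientation. Agent $i$ has the cost $f_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}F(x,\xi_i)$ on $\mathbb R^p$, including any regularizer. The distributions $\mathcal D_i$, and hence the functions $f_i$, are themselves random. The target is

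$$x^*=\arg\min_x\sum_{i\in\mathcal V}\mathbb E f_i(x).$$

Fix an integer $1\le b\le n/2$, and set

$$\delta=b/n,\qquad \ell=\ln(e/\delta),\qquad q=1+1/\ell .$$

After seeing all costs, an adversary chooses a set $\mathcal B$ of at most $b$ Byzantine agents. The regular agents form $\mathcal R=\mathcal V\setminus\mathcal B$. Byzantine messages may differ between recipients and may depend on everything except future samples.

For outputs $x_i$, define the mean error and the typical error by

$$\mathrm{Err}=\frac1n\mathbb E\sum_{i\in\mathcal R}\|x_i-x^*\|,\qquad
\mathrm{Typ}=\inf\Big\{t\ge 0:\ \frac1n\mathbb E\,\big|\{i\in\mathcal R:\|x_i-x^*\|>t\}\big|\le\frac14\Big\}.$$

Markov's inequality gives $\mathrm{Typ}\le4\,\mathrm{Err}$. We do not square the distances, because the few agents that the adversary isolates would then dominate the error.

The method applies stochastic subgradient steps to $\sum_if_i(x_i)+\lambda\sum_{(i,j)\in\mathcal E}\|x_i-x_j\|$. Let $\mathrm{Sign}(y)=y/\|y\|$, with $\mathrm{Sign}(0)=0$.

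> **Algorithm 1** (the method of [1] with the Euclidean norm).
> Start from deterministic points $x_i^0$. At time $k=0,1,\dots$, every regular agent $i$ sends $x_i^k$ to its current neighbors $\mathcal N_i^k$, receives a vector $z_{ji}^k$ from each of them, and sets
> $$x_i^{k+1}=x_i^k-\alpha^k\Big(\nabla F(x_i^k,\xi_i^k)+\lambda\sum_{j\in\mathcal N_i^k}\mathrm{Sign}(x_i^k-z_{ji}^k)\Big).$$

Here $z_{ji}^k=x_j^k$ when $j$ is regular. In the static case, $\mathcal N_i^k$ is the neighborhood of $i$ in $\mathcal G$.

Our lower bounds cover every *protocol*. By this we mean any synchronous procedure with finitely many rounds, unlimited messages and private randomness. Each agent may know $\mathcal G$, the parameters in our assumptions, and its own cost exactly.

### 2.2. Time-Varying Network Case

Let $\chi_e^k\in\{0,1\}$ indicate whether $e\in\mathcal E$ is active at time $k$. As in [1], we constrain only long-run behavior. The algorithm is unchanged.

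**Assumption 1 (Link Frequencies).** The schedule is fixed before the samples are drawn. For every edge $e$, the averages $\frac1K\sum_{k<K}\chi_e^k$ converge to a number $\bar a_e\in[a_-,a_+]$, where $a_->0$.

## 3. Performance Analysis

We make three assumptions on the costs. The first two are standard.

**Assumption 2 (Strong Convexity and Smoothness).** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 3 (Bounded Variance).** Given the costs, $\mathcal B$, the schedule and the past, $\nabla F(x_i^k,\xi_i^k)$ has mean $\nabla f_i(x_i^k)$ and variance at most $\sigma^2$.

**Assumption 4 (Random Placement).** The vectors $v_i=\nabla f_i(x^*)$ satisfy, for every fixed nonzero $w\in\mathbb R^n$ and every $t>0$,

$$\Pr\Big(\Big\|\sum_iw_iv_i\Big\|\ge t\zeta\|w\|\Big)\le2e^{-t^2/32}.$$

**Remark 1.** Assumption 4 holds in the following scenarios.

(i) *Independent costs.* The $f_i$ are i.i.d. and $\|v_i\|\le\zeta$.

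(ii) *Arbitrary costs in random order.* Any $n$ fixed costs, whose gradients at the minimizer of their sum have norm at most $\zeta$, are assigned by a uniformly random permutation.

(iii) *Finite datasets.* Each $f_i$ averages $N$ losses. All losses are i.i.d., their gradients at $x^*$ have norm at most $G$, and $\zeta=G/\sqrt N$.

To check this, use Pinelis's inequality [21]. A Euclidean martingale started at zero, with increments bounded by constants $d_k$, has final norm at least $t$ with probability at most $2\exp(-t^2/(2\sum d_k^2))$. This gives (i) and (iii) directly.

For (ii), order the agents by decreasing $|w_k|$ and reveal their costs in that order. Since $\sum_iv_i=0$, the Doob martingale starts at zero. Its $k$th increment, for $k<n$, is $(w_k-\bar w_{>k})(v_k-\mathbb E_{k-1}v_k)$, where $\bar w_{>k}$ is the average of the later weights. This increment has norm at most $4\zeta|w_k|$.

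### 3.1. Performance Analysis over Static Network

For a partition $\mathcal P$ of $\mathcal V$, let $\mathrm{cut}(\mathcal P)$ count the edges between different parts, and let $\mathrm{val}(\mathcal P)=\sum_{S\in\mathcal P}\sqrt{|S|}$. The *fragmentation profile* of the network is

$$\Psi=\delta+\frac1n\max\{\mathrm{val}(\mathcal P):\mathrm{cut}(\mathcal P)\le b\}.$$

Note that $\Psi\ge\delta+n^{-1/2}$.

The exact penalty theorem of [1] finds a flow that cancels all the gradients $v_i$. Our first theorem shows that a flow whose size is controlled by $\Psi$ cancels almost all of them.

**Theorem 1.** *Suppose that Assumption 4 holds. Let $\tau=C_0\zeta\ell^{3/2}\Psi/\delta$, where $C_0$ is a suitable absolute constant. There are vectors $s_e\in\mathbb R^p$, depending on the costs, such that $\|s_e\|\le\tau$ for every edge and the residual $r=v-As$ satisfies*

$$\Big(\frac1n\sum_i\mathbb E\|r_i\|^q\Big)^{1/q}\le(2e+1)\Delta\tau\delta .$$

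The next theorem converts this flow into an error bound. Its proof uses the $q$th power of the distance. A quadratic Lyapunov function would give $\sqrt\delta$ in place of $\delta$.

**Theorem 2.** *Suppose that Assumptions 2–4 hold. Run Algorithm 1 on the static network with $\alpha^k=1/(\mu(k+1))$ and*

$$\lambda\ge\lambda_0:=C_0\,\zeta\,\ell^2\,\Psi/\delta .$$

*Then, for every adversary,*

$$\limsup_{k\to\infty}\mathrm{Err}(x^k)\le\frac{12\,\Delta\lambda\delta}{\mu}.$$

*For $\lambda=\lambda_0$, the right-hand side equals $12C_0\,\Delta\,\ell^2\,\zeta\Psi/\mu$.*

In scenarios (i) and (ii), the minimizer of $\sum_{i\in\mathcal R}f_i$, which is the target in [1], is within expected distance $2(8\sqrt n+b)\zeta/(\mu n)\le C\zeta\Psi/\mu$ of $x^*$. Theorem 2 therefore holds for that target too, with a larger constant.

No protocol can do much better on the same network.

**Theorem 3.** *For every network and every protocol, there are i.i.d. quadratic costs as in scenario (i), with $L=\mu$, and an adversary such that*

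$$\mathrm{Err}\ge c\,\zeta\Psi/\mu .$$

*With a trusted server linked to all agents, the bound $\mathrm{Err}\ge c\,\zeta(\delta+n^{-1/2})/\mu$ still holds.*

Theorems 2 and 3 determine the minimax error of each network within a factor $O(\Delta\ell^2)$. Algorithm 1 uses the topology only through the single number $\lambda$.

The profile is easy to bound. Write $\partial S$ for the set of edges leaving $S$.

- Suppose that $|\partial S|\ge h\sqrt{|S|}$ whenever $|S|\le n/2$. At most one part is larger than $n/2$, so $\Psi\le(1+2/h)\delta+n^{-1/2}$. For constant $h$ and $\Delta$, Algorithm 1 is then within $O(\ell^2)$ of a trusted server. This covers grids of every fixed dimension $d\ge2$. For $n\ge\delta^{-2}$, their penalty $\lambda_0$ has order $\zeta\ell^2$, independently of $n$.
- On a connected network, $b$ cut edges leave at most $b+1$ parts. Hence $\Psi\le\delta+\sqrt{2\delta}$. Cutting a path into nearly equal segments shows that this order is attained.

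### 3.2. Performance Analysis over Time-Varying Network

**Theorem 4.** *Suppose that Assumptions 1–4 hold. Run Algorithm 1 with $\alpha^k=1/(\mu(k+1))$ and $\lambda\ge\lambda_0/a_-$. Then, for every adversary,*

$$\limsup_{k\to\infty}\mathrm{Err}(x^k)\le\frac{12\,\Delta\lambda a_+\delta}{\mu}.$$

Time variation thus costs only the factor $a_+/a_-$. If all links have the same frequency, the limiting bound is the static one, however rarely the links are active. Theorem 3 still applies to every fixed schedule, since a static network can simulate it.

## 4. Sharp Rates on Planar and Grid Networks

The square grid has $\Psi=O(\delta)$ when $n\ge\delta^{-2}$. One might therefore expect a better protocol to match the server up to a constant. This is impossible on any planar network.

In this section the network is static, $p=1$, and the costs satisfy Assumption 2 and scenario (i). For small $\delta$, a trusted server achieves $\mathrm{Err}\le C\zeta(\delta+n^{-1/2})/\mu$ (Appendix E, Step 1).

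**Theorem 5.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, and let $\mathcal G$ be any planar network with $n\ge\delta^{-2}$ agents and arbitrary degrees. For every protocol, there are i.i.d. quadratic costs and an adversary such that*

$$4\,\mathrm{Err}\ \ge\ \mathrm{Typ}\ \ge\ c\,\frac\zeta\mu\,\delta\sqrt{\ln\ln(1/\delta)} .$$

In a planar network, $O(\sqrt m)$ Byzantine agents can surround and impersonate a region of $m$ agents. That is also the size of the region's natural fluctuation. The two quantities balance at every scale, and the adversary gains by choosing among the scales after seeing the costs.

The square grid attains this bound, and a third dimension removes the loss.

**Theorem 6.** *Let $\mathcal G$ be the grid $\{1,\dots,m\}^d$, where $m\ge1/\delta$ is a power of two and $\delta\le\delta_0(d)$. In the scalar i.i.d. setting of this section, up to constants depending only on $d$,*

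$$\inf_{\text{protocols}}\ \sup_{\text{cost laws, adversaries}}\mathrm{Typ}\ \asymp\ \frac\zeta\mu\times\begin{cases}\sqrt\delta,&d=1,\\[2pt] \delta\sqrt{\ln\ln(1/\delta)},&d=2,\\[2pt] \delta,&d\ge3.\end{cases}$$

The protocol in Theorem 6 knows the grid. Its work per agent is independent of $n$, but may be exponential in a power of $1/\delta$.

## 5. Conclusion

For randomly placed smooth strongly convex costs, the fragmentation profile determines the Byzantine error of each bounded-degree network up to $O(\log^2(e/\delta))$. The TV method attains the upper bound. In the scalar i.i.d. setting, three-dimensional grids match a trusted server in typical error, and planar networks cannot.

Several questions remain open. The worst ratio between the minimax mean error and $\zeta\Psi/\mu$, over bounded-degree networks, lies between the orders $\sqrt{\log\log(1/\delta)}$ and $\log^2(1/\delta)$. The choice of $\lambda$ requires estimates of $\zeta$, $\delta$ and $\Psi$. We have not proved the upper bounds of Theorem 6 for vector models or for the mean error. Finally, Theorem 5 needs an adversary that sees the costs before choosing its agents.

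## Appendix A. Proof of Theorem 1

The main task is to prove that, for all $u_1,\dots,u_n\in\mathbb R^n$ with $\|u_i\|\le1$,

$$\sum_i\langle u_i,\mathbf e_i\rangle\le\Lambda\sum_{(i,j)\in\mathcal E}\|u_i-u_j\|+C_1n\Psi,\qquad\Lambda:=C_1\ell\Psi/\delta. \tag{A.1}$$

Here $\mathbf e_i$ are the coordinate vectors and $C_1\ge1$ is absolute. We use sampled nested sets as in [25], the random partitions of [18] with the telescoping estimate of [19], and a duality between distances and routing as in [20].

**Step 1 (Partitions with arbitrary cuts).** Every partition satisfies

$$\mathrm{val}(\mathcal P)\le n\Psi+\frac{4\Psi}{\delta}\,\mathrm{cut}(\mathcal P). \tag{A.2}$$

To see this, put each part with $|\partial S|>b/2$ in a group by itself. Such a group contributes at most $\sqrt n\le n\Psi$ to the value.

Pack the other parts greedily into groups of total boundary at most $b$, so that all but one have total boundary above $b/2$. The parts in one such group, together with the complement of their union, form a partition with cut at most $b$. So this group also contributes at most $n\Psi$.

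The total boundary of all parts is $2\,\mathrm{cut}(\mathcal P)$. There are thus at most $1+4\,\mathrm{cut}(\mathcal P)/b$ groups, which proves (A.2).

**Step 2 (Chaining).** Put $d_{ij}=\|u_i-u_j\|$ and $m_i(t)=|\{j:d_{ij}\le t\}|$. We show that

$$\sum_i\langle u_i,\mathbf e_i\rangle\le C\sum_i\int_0^1m_i(t)^{-1/2}\,dt. \tag{A.3}$$

Let $N_0=\mathcal V$. Form $N_{h+1}$ by keeping each element of $N_h$ independently with probability $1/16$. Add a ground point $*$ with $u_*=0$. Let $D_i^h\le1$ be the distance from $u_i$ to $\{u_j:j\in N_h\cup\{*\}\}$.

Start token $i$ at agent $i$. At stage $h$, the set $T_j^h$ of tokens at $j\in N_h$ moves together to a nearest point of $N_{h+1}\cup\{*\}$. Tokens at $*$ stay there, and almost surely all tokens reach it. Let $\beta_i^h$ be the length of the move of token $i$ at stage $h$. Telescoping and Cauchy–Schwarz give

$$\sum_i\langle u_i,\mathbf e_i\rangle\le\sum_h\sum_{j\in N_h}\sqrt{|T_j^h|}\,D_j^{h+1}\le\frac12\sum_h\Big(4^h\sum_{j\in N_h}D_j^{h+1}+4^{-h}\sum_i\beta_i^h\Big).$$

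The triangle inequality gives $\beta_i^h\le D_i^{h+1}+\sum_{h'<h}\beta_i^{h'}$. Multiplying by $4^{-h}$ and summing yields

$$\sum_h4^{-h}\beta_i^h\le\frac32\sum_h4^{-h}D_i^{h+1}.$$

Conditioning on $j\in N_h$ only increases the probability that $j\in N_{h+1}$, and does not affect the other agents. Hence $\mathbb E[1_{j\in N_h}D_j^{h+1}]\le16^{-h}\mathbb ED_j^{h+1}$. The left side of (A.3) is therefore at most $\frac54\sum_{i,h}4^{-h}\mathbb ED_i^{h+1}$. Finally,

$$\mathbb ED_i^{h+1}\le\int_0^1e^{-m_i(t)16^{-h-1}}dt,\qquad\sum_{h\ge0}4^{-h}e^{-m16^{-h-1}}\le Cm^{-1/2}\quad(m\ge1).$$

This proves (A.3).

**Step 3 (Rounding to partitions).** Fix $t\in(0,1)$. Choose $\varrho$ uniformly in $[t/16,t/8]$, and independently order the agents at random. Assign each agent to the first agent within distance $\varrho$ of it. The resulting clusters have diameter at most $t/4$.

Call $i$ *light* if $m_i(t)\le\delta^{-2}$. Merge all clusters without a light agent into one part, obtaining $\mathcal P_t$. The part of a light agent $i$ has size at most $m_i(t)$, so

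$$\sum_im_i(t)^{-1/2}\le\mathrm{val}(\mathcal P_t)+n\delta. \tag{A.4}$$

Consider an edge $(i,j)$ with $d_{ij}\le t/32$. List the agents as $c_1,c_2,\dots$ by increasing distance to $\{i,j\}$. The edge is cut only if the first center that captures an endpoint captures exactly one.

For this center to be $c_k$, the radius must lie in an interval of length at most $d_{ij}$, and $c_k$ must precede $c_1,\dots,c_{k-1}$. This has probability at most $16d_{ij}/(tk)$. Moreover, the distance from $c_k$ to $\{i,j\}$ must lie in $(t/32,t/8]$. This forces $m_i(t/32)<k\le m_i(t/2)$.

If the edge remains cut after merging, some light agent is within $t/4+t/32\le t/2$ of $i$. Then $m_i(t/2)\le\delta^{-2}$. With $g(t)=\ln\min\{m_i(t),\delta^{-2}\}$, we obtain

$$\Pr\big((i,j)\text{ is cut in }\mathcal P_t\big)\le\frac{16d_{ij}}t\big(g(t/2)-g(t/32)\big).$$

The function $g$ is nondecreasing with values in $[0,2\ell]$. Hence $\int_0^\infty(g(t/2)-g(t/32))\,dt/t\le2\ell\ln16$. The scales $t<32d_{ij}$ contribute at most $32d_{ij}$ to the integral of the cut probability. Therefore

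$$\int_0^1\mathbb E\,\mathrm{cut}(\mathcal P_t)\,dt\le C\ell\sum_{(i,j)\in\mathcal E}d_{ij}.$$

Together with (A.2)–(A.4) and $\delta\le\Psi$, this proves (A.1).

**Step 4 (Duality).** Let $W$ range over $|\mathcal E|\times n$ matrices with row norms at most $\Lambda$. Let $U$ range over $n\times n$ matrices with rows $u_i$ of norm at most one. The minimax theorem and (A.1) give

$$\min_W\sum_i\|(I-AW)_i\|=\max_U\Big(\operatorname{tr}U-\Lambda\sum_{(i,j)\in\mathcal E}\|u_i-u_j\|\Big)\le C_1n\Psi\le n\Lambda\delta .$$

Fix a minimizer $W$; it does not depend on the costs. The row norms $\gamma_i=\|(I-AW)_i\|$ are at most $1+\Delta\Lambda\le2\Delta\Lambda$. Thus $\frac1n\sum_i\gamma_i^q\le(2\Delta\Lambda)^q\delta$.

**Step 5 (Clipping).** Set $C_0=8C_1$, so that $\tau=8\sqrt\ell\,\zeta\Lambda$. Let $s_e$ be the projection of $(Wv)_e$ onto the ball of radius $\tau$. Integrating the tail in Assumption 4 gives

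$$\mathbb E\|((I-AW)v)_i\|^2\le64\zeta^2\gamma_i^2,\qquad\mathbb E\|(Wv)_e-s_e\|^2\le64\zeta^2\Lambda^2e^{-2\ell}\le(\tau\delta)^2 .$$

Now $r=(I-AW)v+A(Wv-s)$. Since $q\le2$ and $\delta^{1/q}\le e\delta$, Minkowski's inequality yields

$$\Big(\frac1n\sum_i\mathbb E\|r_i\|^q\Big)^{1/q}\le16\zeta\Delta\Lambda\,\delta^{1/q}+\Delta\tau\delta\le(2e+1)\Delta\tau\delta.\qquad\blacksquare$$

## Appendix B. Proof of Theorems 2 and 4

Theorem 2 is the case $a_-=a_+=1$ of Theorem 4. Take $s$ and $r$ from Theorem 1. The condition on $\lambda$ says that

$$\lambda\bar a_e\sqrt{q-1}\ge\tau\quad\text{for every edge }e. \tag{B.1}$$

In Steps 1–4 we condition on the costs, on $\mathcal B$ and on the schedule. Write $y_i^k=x_i^k-x^*$, and let $\mathcal B_i$ be the Byzantine neighbors of $i$ in $\mathcal G$.

**Step 1 (Moment bounds).** For $\alpha\le1/L$, the map $x\mapsto x-\alpha\nabla f_i(x)$ is $(1-\mu\alpha)$-Lipschitz. So, once $\alpha^k\le1/L$,

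$$(\mathbb E\|y_i^{k+1}\|^2)^{1/2}\le(1-\mu\alpha^k)(\mathbb E\|y_i^k\|^2)^{1/2}+\alpha^k(\|v_i\|+\lambda\Delta+\sigma).$$

The finitely many earlier steps obey the same inequality with the factor $1+L\alpha^k$. Hence

$$\sup_k\mathbb E\|y_i^k\|^2\le K_0(1+\|v_i\|^2), \tag{B.2}$$

with a deterministic constant $K_0$. By smoothness, $\mathbb E\|y_i^{k+1}-y_i^k\|^2=O(k^{-2})$.

**Step 2 (The Lyapunov function).** For $\eta>0$, put

$$\rho(y)=(\eta^2+\|y\|^2)^{1/2},\qquad\psi(y)=\rho(y)^q/q,\qquad\phi(y)=\nabla\psi(y)=\rho(y)^{q-2}y .$$

The Hessian $H$ of $\psi$ has eigenvalues in $[(q-1)\rho^{q-2},\rho^{q-2}]$. In particular, $\phi$ is Lipschitz. For a unit vector $u$,

$$\|Hu\|^2\le\rho^{q-2}\langle Hu,u\rangle\le\langle Hu,u\rangle^2/(q-1).$$

Taking square roots and integrating along a segment gives

$$\langle\mathrm{Sign}(y-y'),\phi(y)-\phi(y')\rangle\ge\sqrt{q-1}\,\|\phi(y)-\phi(y')\|. \tag{B.3}$$

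This form of monotonicity is studied in [26].

Write $\phi_i=\phi(y_i)$, $\rho_i=\rho(y_i)$ and $V(y)=\sum_{i\in\mathcal R}\psi(y_i)$. For an edge $e$ with endpoints $i,j$, define the Lipschitz function

$$h_e(y)=\begin{cases}\lambda\sqrt{q-1}\,\|\phi_i-\phi_j\|,&i,j\in\mathcal R,\\ -\lambda\|\phi_i\|,&i\in\mathcal R,\ j\in\mathcal B,\\ 0,&i,j\in\mathcal B.\end{cases}$$

Let $D(\chi,y)=\sum_{i\in\mathcal R}\langle\nabla f_i(x^*+y_i),\phi_i\rangle+\sum_e\chi_eh_e(y)$. Smoothness of $\psi$, Assumption 3 and (B.3) give, for any Byzantine messages,

$$\mathbb EV(y^{k+1})\le\mathbb EV(y^k)-\alpha^k\,\mathbb ED(\chi^k,y^k)+O(k^{-2}). \tag{B.4}$$

**Step 3 (Average drift).** Strong convexity gives

$$\langle\nabla f_i(x^*+y_i),\phi_i\rangle\ge\mu\rho_i^{q-2}\|y_i\|^2+\langle v_i,\phi_i\rangle.$$

Substitute $v=As+r$. An edge between regular agents contributes at least $-\tau\|\phi_i-\phi_j\|$, which $\bar a_eh_e$ absorbs by (B.1). An edge from a regular agent $i$ to $\mathcal B$ contributes at least $-\tau\|\phi_i\|\ge-\lambda a_+\|\phi_i\|$.

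Set $g_i=\|r_i\|+2\lambda a_+|\mathcal B_i|$. Using $\|\phi_i\|\le\rho_i^{q-1}$ and $\rho_i^{q-2}\|y_i\|^2\ge\rho_i^q-\eta^q$, we get

$$D(\bar a,y)\ge\sum_{i\in\mathcal R}\big(\mu\rho_i^q-\mu\eta^q-g_i\rho_i^{q-1}\big).$$

Young's inequality gives $g_i\rho_i^{q-1}\le\frac\mu q(g_i/\mu)^q+\mu\frac{q-1}q\rho_i^q$. Therefore

$$D(\bar a,y)\ge\mu\big(V(y)-V_\infty\big),\qquad V_\infty=\sum_{i\in\mathcal R}\Big(\frac{(g_i/\mu)^q}q+\eta^q\Big).$$

**Step 4 (Averaging the schedule).** Multiply (B.4) by $k+1$ and sum over $k<K$:

$$K\,\mathbb EV(y^K)\le KV_\infty+\frac1\mu\sum_e\sum_{k<K}(\bar a_e-\chi_e^k)\,\mathbb Eh_e(y^k)+O(\log K).$$

By Step 1, the sequence $\mathbb Eh_e(y^k)$ is bounded and has increments $O(1/k)$. The partial sums of $\bar a_e-\chi_e^k$ are $o(k)$. Summation by parts shows that the double sum is $o(K)$. Dividing by $K$, letting $K\to\infty$ and then $\eta\to0$, we obtain

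$$\limsup_K\ \mathbb E\sum_{i\in\mathcal R}\|y_i^K\|^q\le\mu^{-q}\sum_{i\in\mathcal R}g_i^q .$$

**Step 5 (Averaging the costs).** The bound (B.2) allows the reverse Fatou lemma. Also, $\frac1n\sum_i|\mathcal B_i|^q\le\Delta^q\delta$ for every choice of $\mathcal B$. Hölder's inequality, Minkowski's inequality and Theorem 1 now give

$$\limsup_K\mathrm{Err}(x^K)\le\frac{(2e+1)\Delta\tau\delta+2\lambda a_+\Delta\delta^{1/q}}\mu\le\frac{(4e+1)\Delta\lambda a_+\delta}\mu .$$

Since $4e+1<12$, the proof is complete. $\blacksquare$

## Appendix C. Proof of Theorem 3

Let $P_\theta$ be the law of i.i.d. signs $\omega_i\in\{-1,1\}$ with mean $\theta$. All our lower bounds use the costs

$$f_i(x)=\frac\mu2\Big\|x-\frac{\zeta}{2\mu}\omega_i\mathbf e_1\Big\|^2 .$$

They belong to scenario (i), with $x^*=\frac\zeta{2\mu}\theta\mathbf e_1$.

For $Z\subseteq\mathcal V$, let $\mathrm{rim}(Z)$ be the set of agents in $Z$ with a neighbor outside $Z$. The following lemma is a form of the classical simulation argument.

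**Lemma 1.** *Suppose that $\omega\sim P_0$, $\omega'\sim P_\theta$ and a random set $Z\supseteq\{i:\omega_i\ne\omega_i'\}$ can be coupled so that $\mathbb E|Z|\le n/20$ and $\mathbb E|\mathrm{rim}(Z)|\le b/20$. Then every protocol has $\mathrm{Typ}\ge\zeta\theta/(4\mu)$ under one of the two laws, for some adversary.*

*Proof.* In the first execution, the signs are $\omega$ and there is no attack. In the second, the signs are $\omega'$, and the adversary samples $(\omega,Z)$ conditionally on $\omega'$.

If $|\mathrm{rim}(Z)|\le b$, the adversary corrupts the rim. It then simulates all of $Z$, with the signs $\omega$, toward the outside. The agents outside $Z$ are regular, and their outputs can be coupled to be equal in the two executions.

By Markov's inequality, this applies to an expected fraction at least $9/10$ of the agents. Each of them errs by at least $\zeta\theta/(4\mu)$ in one of the executions. So one execution has an expected fraction at least $9/20>1/4$ of such errors. $\square$

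**Step 1 (Contamination).** Take $\theta=\delta/10$, couple the signs monotonically, and let $Z$ be the set where they differ. Then $\mathbb E|Z|=b/20$. Lemma 1 gives

$$4\,\mathrm{Err}\ge\mathrm{Typ}\ge\zeta\delta/(40\mu). \tag{C.1}$$

With a server, the adversary corrupts all of $Z$ and obtains the same bound.

**Step 2 (Fragmentation).** Give $\theta$ the uniform prior on $[-1,1]$. Among $m$ signs, the number of positive ones is then uniform on $\{0,\dots,m\}$. By Stirling's formula, with probability bounded below, the posterior density of $\theta$ is at most $C\sqrt m$. Any estimate from $m$ signs thus has Bayes absolute error at least $c/\sqrt m$. Taking $m=n$ completes the bound for the server.

Let $\mathcal P$ attain the maximum in $\Psi$. Corrupt one endpoint of each cut edge, and let the corrupted agents stay silent. A regular agent in a part $S$ learns only about the signs in $S$. Hence, for some $\theta$,

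$$\mathrm{Err}\ge c\,\frac\zeta\mu\cdot\frac{\mathrm{val}(\mathcal P)-b}n .$$

Since $\Psi=2\delta+(\mathrm{val}(\mathcal P)-b)/n$, this and (C.1) prove the theorem. $\blacksquare$

## Appendix D. Proof of Theorem 5

**Step 1 (Recursive divisions).** We use the recursive $r$-division theorem for planar graphs [22, 23], applied to a triangulation of $\mathcal G$. It provides an absolute constant $\Gamma\ge1$ such that, for any $\Gamma\le n_1<\dots<n_k\le n$, there are families of subgraphs, called regions, with the following properties.

- Level $h$ has at most $\Gamma n/n_h$ regions, which cover all vertices and edges.
- Each region of level $h$ has at most $\Gamma n_h$ vertices. At most $\Gamma\sqrt{n_h}$ of them are shared with other regions of that level.
- For $h<k$, each region lies in a parent region of level $h+1$.

Take $k=\lfloor\sqrt{\log_2(1/\delta)}\rfloor$ and $n_h=4^{kh}$. Then $n_k\le\delta^{-2}\le n$, and $k$ is large when $\delta_0$ is small.

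Add the single agents as regions of level $0$, with $n_0=1$, and give each a parent containing it. For a region $Q$, let $[Q]\subseteq Q$ be the set of agents descending from it. The sets $[Q]$ form nested partitions of $\mathcal V$.

Give a region of level $h$ the price $\sqrt{n_h}$. Let $\mathsf d(\omega,\omega')$ be the least total price of regions whose sets $[Q]$ cover $\{i:\omega_i\ne\omega_i'\}$. This is a metric on sign vectors. The union $Z$ of the regions in an optimal cover satisfies

$$|\mathrm{rim}(Z)|\le\Gamma\,\mathsf d(\omega,\omega'),\qquad|Z|\le\Gamma\,\mathsf d(\omega,\omega')/\delta. \tag{D.1}$$

**Step 2 (Lipschitz functions respond weakly to single signs).** Let $\Phi$ be $1$-Lipschitz for $\mathsf d$. Under any $P_\vartheta$, define

$$\Phi_Q=\mathbb E[\Phi\mid\omega_{[Q]}]-\mathbb E\Phi,\qquad V_h=\frac1n\sum_{Q\text{ of level }h}\mathbb E\Phi_Q^2 .$$

By independence and the Lipschitz property, $|\Phi_Q|\le\sqrt{n_h}$ at level $h$. Hence $V_h\le\Gamma$. We claim that, for large $k$,

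$$V_0\le8\Gamma/\ln k. \tag{D.2}$$

For $Q$ of level $h+1$, let $S_Q$ be the sum of $\Phi_{Q'}$ over its children $Q'$. The summands are independent and centered, and $\mathbb E\Phi_Q\Phi_{Q'}=\mathbb E\Phi_{Q'}^2$. Since $|\Phi_Q|\le\sqrt{n_{h+1}}$,

$$\mathbb E\Phi_Q^2-\mathbb ES_Q^2=\mathbb E(\Phi_Q-S_Q)^2\ge n_{h+1}\Pr\big(S_Q\ge2\sqrt{n_{h+1}}\big). \tag{D.3}$$

Also $\sum_Q\mathbb ES_Q^2=nV_h$. Thus $V_h$ is nondecreasing, and $\mathbb ES_Q^2\le n_{h+1}$.

Suppose that (D.2) fails, and put $\gamma=4/\ln k$. Then $V_h\ge2\Gamma\gamma$ for every $h$. Regions with $\mathbb ES_Q^2<\gamma n_{h+1}$ contribute at most $\Gamma\gamma n$ to $\sum_Q\mathbb ES_Q^2$. So at least $\Gamma\gamma n/n_{h+1}$ regions have $\mathbb ES_Q^2\ge\gamma n_{h+1}$.

For these regions, apply the Berry–Esseen theorem to the summands, which are bounded by $\sqrt{n_h}$. For large $k$,

$$\Pr\big(S_Q\ge2\sqrt{n_{h+1}}\big)\ge\Pr\big(\mathsf N(0,1)\ge\sqrt{\ln k}\big)-C\,2^{-k}\gamma^{-1/2}\ge k^{-2/3}.$$

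Summing (D.3) gives $V_{h+1}-V_h\ge\Gamma\gamma k^{-2/3}$. Hence $V_k\ge4\Gamma k^{1/3}/\ln k>\Gamma$, a contradiction. This proves (D.2).

**Step 3 (Coupling).** For $0\le\vartheta\le1/2$, Cauchy–Schwarz and (D.2) give

$$\Big|\frac{d}{d\vartheta}\mathbb E_\vartheta\Phi\Big|=\Big|\sum_i\frac{\mathbb E_\vartheta[\Phi_{\{i\}}(\omega_i-\vartheta)]}{1-\vartheta^2}\Big|\le2n\sqrt{V_0}\le2n\sqrt{\frac{8\Gamma}{\ln k}} .$$

By Kantorovich–Rubinstein duality, for $0\le\theta\le1/2$ the laws $P_0$ and $P_\theta$ have a coupling with

$$\mathbb E\,\mathsf d(\omega,\omega')\le2n\theta\sqrt{8\Gamma/\ln k}.$$

Choose $\theta=c\,\delta\sqrt{\ln k}$, with $c$ so small that the right side is at most $b/(20\Gamma)$. For small $\delta$ we have $\theta\le1/2$. By (D.1), Lemma 1 applies. Since $\ln k\asymp\ln\ln(1/\delta)$, the theorem follows. $\blacksquare$

## Appendix E. Proof of Theorem 6

Constants in this appendix may depend on $d$. The lower bounds for $d=2$ and $d\ge3$ are Theorem 5 and (C.1).

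For $d=1$, divide the path into at most $3b$ segments of at most $1/\delta$ agents each. Take $\theta=c\sqrt\delta$. By Pinsker's inequality, the two laws on a segment can be coupled to differ with probability at most $1/120$. Couple the segments independently, and apply Lemma 1 with $Z$ the union of those that differ.

We now prove the upper bounds.

**Step 1 (Reduction to a median).** Agent $j$ draws $U_j$ uniformly from $[-2\zeta,2\zeta]$ and solves $f_j'(w_j)=U_j$. For the analysis, define $w_j$ in this way for corrupted agents too.

Put $\omega_j(x)=1$ if $w_j\le x$, and $\omega_j(x)=-1$ otherwise. For fixed $x$ these signs are i.i.d. For $0\le t\le\zeta/\mu$, we have $f_j'(x^*+t)\ge v_j+\mu t$ and $f_j'(x^*-t)\le v_j-\mu t$. Since $\mathbb Ev_j=0$ and $|v_j|\le\zeta$,

$$\mathbb E\,\omega_j(x^*+t)\ge\frac{\mu t}{2\zeta},\qquad\mathbb E\,\omega_j(x^*-t)\le-\frac{\mu t}{2\zeta}. \tag{E.1}$$

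This also gives the server bound quoted in Section 4. Let the server take the median of the reported values. For $2\delta+u\le1/2$, Hoeffding's inequality shows that its error exceeds $2\zeta(2\delta+u)/\mu$ with probability at most $2e^{-nu^2/2}$. For small $\delta$, the error is always at most $3\zeta/\mu$. Integrating the tail gives the bound.

**Step 2 (Communication).** Fix a small constant $\kappa>0$. Let $M=2^J$ be the largest power of two not exceeding $\kappa^2/\delta$, and tile the grid by cubes of side $M$. For a tile $K$, a set $X\subseteq K$ and $i\in K$, define

$$\mathcal U_X(i)=\sum_{z\in X}(1+\|z-i\|)^{1-d}.$$

Call $i$ *sheltered* if $\mathcal U_{\mathcal B\cap K}(i)\le\kappa$. Since $\sum_{i\in K}\mathcal U_X(i)\le CM|X|$, the fraction of unsheltered agents is at most $CM\delta/\kappa\le C\kappa\le1/8$.

Every agent $j$ sends $w_j$ along all simple paths in its tile that start at $j$. Missing messages are read as zero. The decoding follows the idea of Upfal [9]. Agent $i$ looks for a set $X$ with $\mathcal U_X(i)\le\kappa$ such that, for each source $j$, all copies received along paths disjoint from $X$ agree. It calls their value $\hat w_j$, using zero if there is no such path or no such $X$.

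Let $i$ be sheltered. Then $\mathcal B\cap K$ qualifies, so some $X$ is found. Put $Y=X\cup(\mathcal B\cap K)$. We have $\mathcal U_Y(i)\le2\kappa$, and hence $|Y|\le C\kappa M^{d-1}$.

Let $D$ be the set of agents of $K$ that are not connected to $i$ in $K\setminus Y$. Then $\hat w_j=w_j$ for $j\in K\setminus D$. If $d=1$, both $Y$ and $D$ are empty. For $d\ge2$, we claim that $D$ is covered by dyadic cubes $Q$ with

$$\sum_Q\mathrm{side}(Q)^{d-1}\le M^{d-1}/32. \tag{E.2}$$

First we bound $|D|$. Join $i$ to each $j\in K$ by a lattice path in $K$ that stays within distance $\sqrt d$ of the straight segment. If this path visits $z\ne i$, then $j$ is within $CM/(1+\|z-i\|)$ of the ray from $i$ through $z$. So $z$ lies on at most $CM^d(1+\|z-i\|)^{1-d}$ of these paths. For small $\kappa$, it follows that $|D|\le C\kappa M^d\le2^{-d-1}M^d$.

Next we use a discrete form of the boxing argument [27]. Take the maximal dyadic cubes in $K$ in which $D$ has density above $2^{-d-1}$. They are disjoint, they cover $D$, and none equals $K$. By maximality, the density in each is at most $1/2$.

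In a cube of side $t$, a set $S$ with at most half of the points has at least $|S|/t$ boundary edges inside the cube. So each chosen cube contains at least $c\,\mathrm{side}(Q)^{d-1}$ edges between $D$ and $K\setminus D$. Every such edge meets $Y$. The sum in (E.2) is therefore at most $C|Y|\le C\kappa M^{d-1}$, which proves the claim for small $\kappa$.

**Step 3 (Clipping at every scale).** Let $d\ge2$. Set $T=30\sqrt{\ln(4J)}$ if $d=2$, and $T=30$ if $d\ge3$. Put $T_h=T2^{h(d-1)}$.

We apply Huber's clipping [24] recursively to a sign vector $\omega$ on $K$. For a single agent, let $H_{\{j\}}=\omega_j$. For a dyadic cube $Q$ of side $2^h$ with $h\ge1$, let $S_Q$ be the sum of $H_{Q'}$ over its $2^d$ children. Let $H_Q$ be $S_Q$ clipped to $[-T_h,T_h]$, and write $H=H_K$.

All these functions are odd and nondecreasing. Flipping one sign changes each of them by at most $2$. Rewriting a whole dyadic cube of side $2^h$ changes $H$ by at most $2T_h$. Let $\hat\omega(x)$ be the signs computed from $\hat w$. By (E.2), every sheltered agent has

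$$|H(\hat\omega(x))-H(\omega(x))|\le TM^{d-1}/16\quad\text{for all }x. \tag{E.3}$$

Put $\theta=T/(2M)$, which is at most $1/2$ for small $\delta$. Under $P_\vartheta$ with $0\le\vartheta\le\theta$, we have $0\le\mathbb ES_Q\le\vartheta2^{hd}\le T_h/2$. McDiarmid's inequality gives

$$\Pr(|S_Q|>T_h-2)\le2\exp\big(-T^22^{h(d-2)}/32\big).$$

By the choice of $T$, these bounds sum to at most $1/2$ over $1\le h\le J$. If none of these events occurs for a cube containing $j$, then flipping $\omega_j$ changes $H$ by exactly $2$. Consequently,

$$\frac d{d\vartheta}\mathbb E_\vartheta H=\frac12\sum_{j\in K}\mathbb E_\vartheta\big[H|_{\omega_j=1}-H|_{\omega_j=-1}\big]\ge\frac{M^d}2 .$$

Since $\mathbb E_0H=0$, we get $\mathbb E_\theta H\ge TM^{d-1}/4$. A second use of McDiarmid's inequality gives

$$\Pr\nolimits_\theta\big(H\le TM^{d-1}/8\big)\le e^{-T^2M^{d-2}/128}<1/100. \tag{E.4}$$

For $d=1$, let $H$ be the plain sum and put $\theta=4/\sqrt M$. Then $\Pr_\theta(H\le0)\le e^{-8}<1/100$, and sheltered agents compute $H$ exactly.

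**Step 4 (Output).** Agent $i$ outputs $x_i=\inf\{x:H(\hat\omega(x))\ge0\}$. Let $t_*=2\zeta\theta/\mu$.

Combine (E.1), (E.3) and (E.4), or their versions for $d=1$, with the monotonicity and oddness of $H$. In each tile, with probability at least $98/100$, every sheltered agent has

$$H(\hat\omega(x^*-t_*))<0<H(\hat\omega(x^*+t_*)).$$

The event that guarantees this depends only on the uncorrupted values $w_j$. The conclusion therefore holds however $\mathcal B$ was chosen.

The expected fraction of agents with error above $t_*$ is at most $1/8+2/100<1/4$. Hence $\mathrm{Typ}\le t_*$. Since $M\asymp1/\delta$ and $J\asymp\ln(1/\delta)$, this gives the three stated orders. $\blacksquare$
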